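# A Short Proof of Termination for Iterative Reputation Algorithms with Monotone Trust Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative reputation algorithms compute the credibility of ratings and the trustworthiness of users from each other. Rezvani, Ignjatovic and Bertino state that a general class of these algorithms converges to a *fair* vector. In their proof, this means that the algorithm, equipped with a line search, terminates and approaches the fixed points of its update. We prove that statement in a few lines from the Cauchy–Schwarz inequality and compactness. The proof covers all nonnegative, nondecreasing, continuously differentiable trust functions whose update is defined throughout the constraint set. For convex trust functions, including those of their rating algorithm, the line search is never activated. We also show why the statement must be read in this way. If fair means globally optimal, as in their definition, it holds for their rating algorithm with exponent $p=1$ and can fail for every $p>1$. For general trust functions the line search cannot be omitted, and the iterates need not have a single limit.

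*Keywords:* reputation system, iterative algorithm, fixed point, line search

## 1. Introduction

An online rating system has to aggregate the opinions of users who may be careless or dishonest. The *Rating through Voting* (RTV) algorithm of Allahbakhsh and Ignjatovic [2] does so by alternating two computations. A quality level gains credibility from the users who chose it, and a user gains trustworthiness from the levels that he or she chose. Rezvani, Ignjatovic and Bertino [1] extend RTV to account for the distance between levels and the provenance of ratings. Their main theorem [1, Theorem 4.2] asserts convergence to a fair vector, and its proof treats a general class of trust functions.

That proof uses Lagrange multipliers, a second-order Taylor expansion, a half-angle identity, a lower bound on the gradient, and separate cases for short and long steps. It is also incomplete. For short steps it discards the second-order Taylor term, although the first-order term is itself quadratic in the step. For long steps it introduces a line search, whose analysis is only indicated.

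In this paper we replace the whole argument with two observations. First, every step from a point that is not fixed increases the joint trustworthiness of the users. Second, by compactness, the increase is bounded below away from the fixed points. We retain the generality of [1], its line search, and its implicit assumption that the update is defined on the whole constraint set. The proof needs neither second derivatives nor convexity, and it quotes no convergence theorem.

A correction is unavoidable. In [1], fair vectors are defined as global maximizers but are treated in the proof as fixed points. **With the former meaning the theorem is false**, already for two users and one item. We prove it with the latter meaning.

Section 2 fixes the notation and the statement, and Section 3 places the rating algorithms in this setting. Section 4 gives the proof and two complements. Section 5 contains counterexamples to stronger readings. Earlier work is discussed in Section 6, and Section 7 concludes.

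## 2. Preliminaries and Problem Statement

### 2.1. Basic Concepts and Notation

There are $N$ sources and $L$ lists, and list $l$ has $n_l$ answers. A vector $\rho$ assigns a credibility $\rho_{li}\ge0$ to answer $i$ of list $l$. We write $\rho_l$ for the block belonging to list $l$, and $\|\cdot\|$ for the Euclidean norm. The constraint set

$$\mathcal C=\{\rho\ge 0:\ \|\rho_l\|=1\text{ for all }l\}$$

is compact. For a vector $x$ with nonzero blocks, its normalization $\nu(x)$ has blocks $x_l/\|x_l\|$.

Each source $r$ has a trust function $T_r$ on the nonnegative orthant. For a real number $p\ge1$, let

$$F(\rho)=\sum_{r=1}^N T_r(\rho)^{p+1}.$$

**Definition 1** ([1])**.** A vector is *$(p+1)$-fair* if it maximizes $F$ on $\mathcal C$.

We make two assumptions.

**(H1)** Each $T_r$ is nonnegative and continuously differentiable, with nonnegative partial derivatives.

**(H2)** No block of $\nabla F(\rho)$ vanishes for $\rho\in\mathcal C$.

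Conditions (a)–(c) of [1] consist of (H1), continuity of the second derivatives, and the bound $\partial T_r/\partial\rho_{li}\le1$. We do not use the last two. Assumption (H2) says exactly that the update below is defined on $\mathcal C$, as [1, Eq. (29)] presupposes. We verify it for the rating algorithms in Section 3.

### 2.2. The General Iteration

Algorithm 2 of [1] gives answer $i$ of list $l$ the benefit $\sum_rT_r^p\,\partial T_r/\partial\rho_{li}$ and then normalizes each list. After its initial round, which produces a point of $\mathcal C$, it therefore iterates the continuous map

$$\rho\longmapsto\rho^*=\nu(\nabla F(\rho))\tag{1}$$

of $\mathcal C$ into itself. It stops when two consecutive iterates are at distance less than a threshold $\varepsilon>0$. We denote the set of fixed points by

$$S=\{\rho\in\mathcal C:\rho^*=\rho\}.$$

### 2.3. Problem Statement

The proof of [1, Theorem 4.2] interprets convergence to a fair vector through three conventions.

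1. *Fairness.* Fair vectors are identified with the points of $S$; see [1, Eqs. (29)–(30)].
2. *Line search.* The step from $\rho$ towards $\rho^*$ is cut short at the first stationary point of $F$ along the segment.
3. *Convergence.* The iterates are to approach the fixed points and eventually pass the stopping test; see [1, Section 3.3 and footnote 8].

Our goal is to prove the theorem under these conventions. Section 5 shows that none of them can be dropped in the generality of [1].

## 3. The Reputation Aggregation System

In the rating algorithm, Algorithm 1 of [1], the sources are users, the lists are items, and the answers are quality levels. Suppose that user $r$ gives item $l$ the level $j$, with provenance weight $w_{rl}>0$. Put

$$a_{rli}=w_{rl}\,q^{|i-j|},$$

where $0<q<1$ is the decay factor. Put $a_{rli}=0$ if $r$ has not rated $l$. Users and items without ratings are omitted. Starting from $T_r=1$, the algorithm repeats

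$$\beta_{li}=\sum_r a_{rli}T_r^{\,p},\qquad \rho=\nu(\beta),\qquad T_r=\sum_{l,i}a_{rli}\rho_{li}.\tag{2}$$

These are Eqs. (12)–(14) of [1], with $p$ in place of $\alpha$. In Eq. (14) we read the index of $\rho$ as that of the level being summed over. This agrees with the surrounding text and with the claim of [1] that Algorithm 1 belongs to the general class.

The trust functions in (2) are linear and satisfy (H1). Since $\nabla F=(p+1)\beta$, iteration (2) is an instance of (1). Every rating contributes a whole block of positive coefficients, so

$$T_r>0\quad\text{and}\quad\frac{\partial F}{\partial\rho_{li}}>0\qquad\text{on }\mathcal C,\text{ for all }r,l,i.\tag{3}$$

In particular, (H2) holds.

RTV is iteration (2) with $a_{rli}=1$ if $r$ chose level $i$ for item $l$, and $a_{rli}=0$ otherwise. Levels that nobody chose always receive credibility zero, and we delete them. Then (H2) holds here too: each block of $\rho\in\mathcal C$ has a coordinate $\rho_{li}>0$, and any user who chose that level makes $\beta_{li}>0$.

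## 4. General Proof of Convergence

### 4.1. Notation and Definitions

For $\rho\in\mathcal C$ and $0\le t\le1$, let

$$x(\rho,t)=(1-t)\rho+t\rho^*,\qquad D(\rho,t)=\frac{\partial}{\partial t}F(x(\rho,t))=\nabla F(x(\rho,t))\cdot(\rho^*-\rho).$$

The function $D$ is continuous on $\mathcal C\times[0,1]$. The line search of [1] moves from $\rho$ to

$$\rho^+=\nu\bigl(x(\rho,\tau(\rho))\bigr),\qquad\tau(\rho)=\inf\bigl(\{t\in(0,1):D(\rho,t)=0\}\cup\{1\}\bigr).$$

This is well defined, because a convex combination of nonnegative unit vectors is nonzero. If $\rho\in S$, then $\rho^+=\rho$. A *run* is an infinite sequence $\rho^{(k+1)}=(\rho^{(k)})^+$ starting anywhere in $\mathcal C$.

### 4.2. The Proof

**Lemma 4.1.** *Assume (H1) and (H2). If $\rho\in\mathcal C\setminus S$, then $D(\rho,t)>0$ for $0\le t<\tau(\rho)$, and*

$$F(\rho^+)-F(\rho)\ \ge\ \int_0^{\tau(\rho)}D(\rho,t)\,dt\ >\ 0.\tag{4}$$

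*In particular, every $(p+1)$-fair vector lies in $S$, so $S$ is nonempty.*

*Proof.* Let $g=\nabla F(\rho)$. By the Cauchy–Schwarz inequality,

$$D(\rho,0)=\sum_l\bigl(\|g_l\|-g_l\cdot\rho_l\bigr)>0,$$

since equality would force $\rho=\rho^*$. Hence $\tau(\rho)>0$, and $D(\rho,t)$ is positive for $t<\tau(\rho)$. The integral in (4) equals $F(x)-F(\rho)$, where $x=x(\rho,\tau(\rho))$. The blocks of $x$ have norm at most $1$, so normalizing them decreases no coordinate. Thus $F(\rho^+)\ge F(x)$ by (H1). □

**Theorem 4.2.** *Assume (H1) and (H2). For every $\varepsilon>0$ there is a number $n(\varepsilon)$ such that, in every run, all but at most $n(\varepsilon)$ indices $k$ satisfy*

$$\operatorname{dist}(\rho^{(k)},S)<\varepsilon\qquad\text{and}\qquad\|\rho^{(k+1)}-\rho^{(k)}\|<\varepsilon.$$

*Thus the algorithm with line search always terminates, and every accumulation point of a run is a fixed point.*

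*Proof.* The set

$$K=\{\rho\in\mathcal C:\ \operatorname{dist}(\rho,S)\ge\varepsilon\ \text{ or }\ \|\rho^*-\rho\|\ge\varepsilon\}$$

is compact and disjoint from $S$. Since $D$ is continuous and is positive on $K\times\{0\}$, there is $\delta\in(0,1)$ such that $D\ge\delta$ on $K\times[0,\delta]$. Hence $\tau\ge\delta$ on $K$, and by (4) every step from $K$ increases $F$ by at least $\delta^2$. No step decreases $F$, so at most $n(\varepsilon)=\delta^{-2}\max_{\mathcal C}F$ indices $k$ have $\rho^{(k)}\in K$.

For $\rho\notin K$ we have $\operatorname{dist}(\rho,S)<\varepsilon$. Also $\|\rho^+-\rho\|\le\|\rho^*-\rho\|<\varepsilon$, because each $\rho^+_l$ lies on the shorter great-circle arc from $\rho_l$ to $\rho^*_l$. □

This completes the proof of the main theorem. Lemma 4.1 also contains [1, Theorem 4.1], the statement that fair vectors are fixed.

The same proof locates the output. A step from $K$ gains at least $\delta^2$, so its length is bounded below by the uniform continuity of $F$. A sufficiently small stopping threshold therefore cannot be met by such a step. Hence the distance from the output to $S$ tends to zero with the threshold.

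Both [1] and [2] leave open whether the line search is needed. For their rating algorithms it is not.

**Corollary 4.3.** *Assume (H1) and (H2), and let every $T_r$ be convex. Then $\rho^+=\rho^*$ for all $\rho\in\mathcal C$. In particular, Theorem 4.2 holds for Algorithm 1 and for RTV without a line search.*

*Proof.* The function $F$ is convex, so $D(\rho,t)\ge D(\rho,0)>0$ for $\rho\notin S$ and all $t\in[0,1]$. Hence $\tau(\rho)=1$. For $\rho\in S$, both $\rho^+$ and $\rho^*$ equal $\rho$. □

### 4.3. Two Complements for Algorithm 1

For $p=1$, the statement of [1] holds literally.

**Proposition 4.4.** *If $p=1$ and $0<q<1$, there is exactly one $2$-fair vector, and the iterates of Algorithm 1 converge to it.*

*Proof.* Let $u,v$ range over the pairs $(l,i)$, and put $B_{uv}=\sum_ra_{ru}a_{rv}$. Then $F(\rho)=\rho\cdot B\rho$. Take $\sigma\in S$. Its coordinates are positive by (3), and $(B\sigma)_l=\lambda_l\sigma_l$ for some numbers $\lambda_l$. For $\rho\in\mathcal C$ and $z_u=\rho_u/\sigma_u$,

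$$\frac12\sum_{u,v}B_{uv}\sigma_u\sigma_v(z_u-z_v)^2=\sum_l\lambda_l\|\rho_l\|^2-\rho\cdot B\rho=F(\sigma)-F(\rho).$$

The left side is nonnegative, and $B_{uv}>0$ whenever $u$ and $v$ belong to the same list. So it vanishes only if $z$ is constant on each list, which forces $\rho=\sigma$. Thus every point of $S$ is the unique maximizer of $F$, and $S=\{\sigma\}$. Now apply Corollary 4.3. □

For $p>1$ the iterates of Algorithm 1 still have a single limit. This goes beyond what the proof in [1] addresses. We include the standard argument [7] for completeness and claim no simplification of it. It is the only place where we quote a substantial result, the *Łojasiewicz inequality* [6]: if $\Phi$ is real analytic near $\sigma$, there are $\theta\in(0,1)$ and $c>0$ such that

$$|\Phi(x)-\Phi(\sigma)|^\theta\le c\,\|\nabla\Phi(x)\|$$

in a neighborhood of $\sigma$.

**Proposition 4.5.** *If $p\ge1$ and $0<q<1$, the iterates of Algorithm 1 converge to a point of $S$.*

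*Proof.* Put $F_\infty=\lim_kF(\rho^{(k)})$, $e_k=F_\infty-F(\rho^{(k)})$ and $d_k=\|\rho^{(k+1)}-\rho^{(k)}\|$. Write $g=\nabla F(\rho)$, and choose constants with $0<m\le\|g_l\|\le M$ on $\mathcal C$ for all $l$. Since $D(\rho,0)=\frac12\sum_l\|g_l\|\,\|\rho^*_l-\rho_l\|^2$, convexity gives

$$e_k-e_{k+1}\ge md_k^2/2.\tag{5}$$

If some $e_k$ is zero, the run is constant from then on. Assume that all $e_k$ are positive.

By (3), $\Phi=F\circ\nu$ is analytic near $\mathcal C$. At $\rho\in\mathcal C$, block $l$ of $\nabla\Phi$ is the component of $g_l$ orthogonal to $\rho_l$. The vector $\|g_l\|(\rho_l^*-\rho_l)$ has the same orthogonal component, so $\|\nabla\Phi(\rho^{(k)})\|\le Md_k$.

The accumulation points of the run form a compact set on which $\Phi=F_\infty$. Cover it by finitely many neighborhoods given by the Łojasiewicz inequality, and take the largest $\theta$ and $c$. As $e_k\to0$, we obtain $e_k^\theta\le cMd_k$ for large $k$. Concavity and (5) then give

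$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{e_k-e_{k+1}}{e_k^{\theta}}\ \ge\ \frac{(1-\theta)m}{2cM}\,d_k.$$

Thus $\sum_kd_k<\infty$ and the run converges. Its limit lies in $S$ by Theorem 4.2. □

## 5. Counterexamples

We take the conventions of Section 2.3 in turn. All the examples satisfy conditions (a)–(c) of [1] as well as (H2), and they use the initializations of [1].

### 5.1. The Limit Need Not Be Globally Optimal

Run Algorithm 1 with any $p>1$ on one item with two levels. Two users of weight $1$ choose different levels, so that

$$F(x,y)=(x+qy)^{p+1}+(qx+y)^{p+1}.$$

By symmetry, every iterate equals $\sigma=(1,1)/\sqrt2$. For sufficiently small $q>0$,

$$F(\sigma)=2^{(1-p)/2}(1+q)^{p+1}<1<F(1,0).$$

Thus the limit is not $(p+1)$-fair.

The failure does not depend on a tie. Take $p=2$. Let one user of weight $1$ choose the first level, and let two users of weight $3/4$ choose the second. In the limiting case $q=0$ we have $F=x^3+\frac{27}{32}y^3$. The ratio $s=y/x$ starts at $3/2$ and is updated to $\frac{27}{32}s^2$. The closed arc $J=\{4/3\le s\le\infty\}$ is mapped into $\{s\ge3/2\}$. On $J$ we have $x\le3/5$, and hence

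$$F\le\tfrac35x^2+\tfrac{27}{32}y^2\le\tfrac{27}{32}<F(1,0).$$

By continuity, for small $q>0$ and nearby weights the iterates still remain in $J$, and $J$ still contains no fair vector.

### 5.2. The Line Search Is Needed in General

Take one source and one list with two answers, and let

$$T(x,y)=\tfrac18\bigl(3-e^{-4x}-2e^{-4y}\bigr).$$

The map (1) replaces the ratio $s=x/y$ by $\frac12e^{4(y-x)}$. The uniform starting vector therefore goes to $s=1/2$. If $s\le1/2$, then $y-x\ge1/\sqrt5$, and the next ratio exceeds $2$ because $e^{4/\sqrt5}>4$. If $s\ge2$, then $y<x$, and the next ratio is below $1/2$.

Without the line search, the iterates thus alternate between two disjoint closed arcs. For small $\varepsilon$, Algorithm 2 never stops.

### 5.3. A Run Need Not Have a Single Limit

We adapt the classical spiral construction [4, 7] to obtain a smooth convex trust function whose run does not converge.

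Take one source and one list with three answers. Identify a small closed spherical cap inside the open orthant smoothly with the disc $R\le3$, with polar coordinates $(R,\vartheta)$. Do this so that the starting vector $(1,1,1)/\sqrt3$ has $R=7/6$. Put $\varphi=0$ for $R\le1$, and for $R>1$ put

$$u=\frac1{R-1},\qquad G=u+2\sin(u-\vartheta),\qquad\varphi=-e^{-G}.$$

The function $\varphi$ is smooth, since all its derivatives tend to zero as $R\downarrow1$. It has no critical point with $R>1$, since $\partial_uG+\partial_\vartheta G=1$.

Using cutoffs, extend $\varphi$ from $\{R\le5/2\}$ to a smooth function on $\mathbb R^3$ that has compact support in the open orthant and is constant along rays in the shell $1/2\le\|x\|\le2$. Let

$$T(x)=\sqrt{1+\|x\|^2}+\eta\,\varphi(x).$$

On the support of $\varphi$, the first term has a uniformly positive definite Hessian, and its partial derivatives lie in a compact subset of $(0,1)$. For small $\eta>0$, therefore, $T$ is convex and satisfies (a)–(c) and (H2). By Corollary 4.3,

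$$\rho^+=\rho^*=\nu\bigl(\rho+\sqrt2\,\eta\nabla\varphi(\rho)\bigr).$$

Join consecutive iterates by the arcs $\nu(\rho+t\nabla\varphi(\rho))$, $0\le t\le\sqrt2\,\eta$. Let $\Lambda$ be a Lipschitz constant of $\nabla\varphi$. For small $\eta$ the unnormalized segments stay in the shell, and

$$\frac{d}{dt}\varphi\bigl(\rho+t\nabla\varphi(\rho)\bigr)\ge(1-t\Lambda)\|\nabla\varphi(\rho)\|^2\ge0.$$

So $\varphi$ is nondecreasing along the resulting path, and so is $G$ while $R>1$. The path never reaches $R=2$, because $G\ge4$ at the start and $G\le3$ on that circle.

Suppose that the run converges to $\sigma$. Then the path also converges to $\sigma$, and $\sigma\in S$. Since $\nabla\varphi(\sigma)$ is orthogonal to $\sigma$, it must vanish. Hence $\sigma$ has $R\le1$.

Stop the path when it first meets $R=1$, if it ever does. In either case we obtain a path in $\{R>1\}$ that tends to a point of the circle $R=1$. Along it, a continuous choice of $\vartheta$ converges, while $\psi=u-\vartheta$ tends to infinity. Now

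$$G=\vartheta+\psi+2\sin\psi,$$

and $\psi+2\sin\psi$ falls by $4-\pi>0$ as $\psi$ passes from $\pi/2+2\pi j$ to $3\pi/2+2\pi j$. For large integers $j$, this contradicts the monotonicity of $G$.

## 6. Related Work

The objective $F$, the map (1) and the line search appear in the work of Allahbakhsh and Ignjatovic [2] on RTV. Rezvani et al. [1] extend them to general trust functions. We know of no other proof addressed to that general class.

The closest complete analysis is that of Journée, Nesterov, Richtárik and Sepulchre [3, Section 3]. For convex $F$, iteration (1) is their generalized power method, and the use of convexity in Corollary 4.3 is the idea behind their Theorem 1. On the convex case their argument is comparable in length to ours. It does not extend to the class considered in [1], where Section 5.2 shows that full steps can oscillate forever.

Stopping at the first stationary point along a line is Curry's rule [4]. Deriving a uniform gain from compactness is also classical; see [4] and Zangwill [5]. We claim no novelty for that principle. What lets it apply directly here is that monotonicity makes the normalization harmless, which gives (4).

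Zhang, Liao and Sun [10] study quadratic maximization over a product of spheres, including global optimality and uniqueness for nonnegative irreducible matrices. Proposition 4.4 is a result of this kind, and its proof uses the familiar ground-state identity. Proposition 4.5 follows the method of Absil, Mahony and Andrews [7], which Kileel and Pereira [8] and Li and Zhang [9] have applied to power iterations.

## 7. Conclusions

For nonnegative, nondecreasing, continuously differentiable trust functions with a well-defined update, inequality (4) and compactness show that the iteration with line search terminates and approaches its fixed points. For RTV and its provenance-aware extension, the line search can be removed. The iterates of the extension, with $0<q<1$, also have a single limit. That limit is always globally optimal when $p=1$, but need not be when $p>1$.

## References

[1] M. Rezvani, A. Ignjatovic, and E. Bertino. A provenance-aware multi-dimensional reputation system for online rating systems. CERIAS Tech Report 2017-2, Purdue University, 2017. Our numbering and comments refer to this report. A journal version appeared in *ACM Transactions on Internet Technology*, 2018, doi:10.1145/3183323.

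[2] M. Allahbakhsh and A. Ignjatovic. Rating through voting: An iterative method for robust rating. arXiv:1211.0390, 2012.

[3] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010. arXiv:0811.4724.

[4] H. B. Curry. The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics*, 2:258–261, 1944.

[5] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[6] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[7] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[8] J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007, 2019.

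[9] J. Li and S. Zhang. Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390, 2019.

[10] L.-H. Zhang, L.-Z. Liao, and L.-M. Sun. Towards the global solution of the maximal correlation problem. *Journal of Global Optimization*, 2011, doi:10.1007/s10898-010-9536-6.
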